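# Do Residual Networks with Independent Weights Discretize Neural ODEs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A residual network (ResNet) of depth $N$, with branches scaled by $1/N$ and weights that vary smoothly with depth, follows the Neural ODE that interpolates its layers. Its gradient can then be computed without storing activations. Standard initializations lie outside this regime: the weights are independent, the critical branch scale is $1/\sqrt N$, and the known error bounds become $e^{C\sqrt N}$. We prove that both properties hold nonetheless when the network is wide. For pre-normalized two-layer blocks with $m$ hidden units and a smooth activation, the ResNet is within $\tilde O(N^{-1/2}+m^{-1})$ of its Neural ODE, and this rate is optimal up to logarithms. The memory-free adjoint method recovers activations and gradients at the same rate. The constants do not depend on the width, and the bounds hold simultaneously for all bounded inputs and all weights in a feature-learning ball, hence during training. Memory-free SGD therefore tracks SGD, and memory-free gradient flow has no error floor.

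## 1 Introduction

**Problem setup.** We consider a ResNet that maps $x_0\in\mathbb R^d$ to $x_N$ through

$$x_{n+1}=x_n+h\,f(x_n,\theta_n),\qquad h=N^{-1/2},\tag{1}$$

where the $\theta_n$ are drawn independently and then trained. Sander, Ablin and Peyré [1] associate a Neural ODE with any ResNet by interpolating its residual functions. For (1), with $\theta_N:=\theta_{N-1}$, it reads

$$\frac{dx}{ds}=\sqrt N\big[(n+1-Ns)f(x,\theta_n)+(Ns-n)f(x,\theta_{n+1})\big],\quad Ns\in[n,n+1],\quad x(0)=x_0.\tag{2}$$

They ask whether $x_n$ is close to $x(n/N)$. They also propose to discard the activations and rebuild them during backpropagation by

$$\tilde x_N=x_N,\qquad \tilde x_n=\tilde x_{n+1}-h\,f(\tilde x_{n+1},\theta_n).\tag{3}$$

Their positive results require the step $1/N$. For (1), each step of (3) makes an error of order $1/N$, so the sizes of these errors add up to order one, and Grönwall's lemma multiplies the total by $e^{C\sqrt N}$. There is also a real obstruction. At fixed width, (1) approximates an Itô equation while (2) approximates a Stratonovich equation, and the two generally differ.

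We show that width removes this obstruction and that training does not bring it back. Our contributions are the following.

- In Section 3, we bound the distance between (1) and (2), uniformly over inputs and trained weights and with no smoothness in depth (Th. 1). We prove a matching lower bound (Prop. 1). Both follow from a result on general integration schemes (Prop. 3).
- In Section 4, we prove that (3) recovers activations and gradients at the same rate (Th. 2). We deduce guarantees for entire memory-free training runs (Th. 3).

## 2 Background and related work

**ResNets and Neural ODEs.** Neural ODEs were popularized in [2]. The examples of [1] show that a ResNet can stay far from its interpolating ODE when its weights are rough in depth. The same paper shows that smoothness survives training for linear networks with small initial loss. Marion, Wu, Sander and Biau [3] extend this to nonlinear networks. Both works use the step $1/N$ and an initialization that is Lipschitz in depth.

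**Independent weights.** At fixed width, the scale $1/\sqrt N$ is critical and leads to a diffusion [4, 5]. Discrete rough paths give stability estimates in terms of variation norms of the weights [6]. At large width, this scale supports feature learning and hyperparameter transfer [7, 8]. Limits of the training dynamics from independent weights are studied in [9, 10], and for linear networks in [11]. Our question is different: we compare one finite network with the ODE built from its own layers, and with its own reversal.

**Memory-free backpropagation.** Checkpointing [12] trades memory for recomputation. Reversible networks [13] change the architecture, and invertible ResNets [14] invert each block by fixed-point iterations. Running a network backward can be unstable [15]. For SDEs in fixed dimension, the stochastic adjoint method [16] relies on the Stratonovich form. We know of no earlier guarantee for (3) at the scale $1/\sqrt N$.

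**Ideas we borrow.** The correction term below is that of Wong and Zakai [17]. Our dyadic arguments are versions of the sewing lemma [18]. We use Kolmogorov's criterion as in the theory of stochastic flows [19], and we separate large coordinates from small ones as in covariance estimation [20]. The difficulty is to obtain constants that are free of the dimension and valid for weights that depend arbitrarily on the initialization.

**Notations.** The space $\mathbb R^d$ carries the Euclidean norm, and $\mathbb R^m$ the normalized product $\langle \alpha,\beta\rangle=\frac1m\sum_j\alpha_j\beta_j$. Both norms are written $|\cdot|$. Products of vectors of $\mathbb R^m$ are entrywise. For $M\in\mathbb R^{m\times d}$, $\|M\|$ is the induced operator norm, $M^*=M^\top/m$, and $\|M\|_F^2=\frac1m\sum M_{ij}^2$. For a family of matrices, $\|\cdot\|$ is the largest of their norms and $\|\cdot\|_F^2$ is the sum of their squares. Gradients in the weights refer to $\|\cdot\|_F$. We set $L=\log N$.

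## 3 Wide ResNets as discretizations of Neural ODEs

### 3.1 Setting

The residual function is a two-layer block preceded by a normalization $\nu:\mathbb R^d\to\mathbb R^d$:

$$f(x,(U,W))=U^*\sigma(W\nu(x)),\qquad U,W\in\mathbb R^{m\times d}.$$

**Assumption 1.**

1. The maps $\sigma$ and $\nu$ are $\mathcal C^3$. Their first three derivatives, $|\sigma(0)|$ and $|\nu|$ are bounded by $K$.
2. The initial weights $\theta_n^0=(U_n,W_n)$ have independent $\mathcal N(0,1)$ entries.
3. One has $m\ge d\ge L^{c_*+3}$, where $c_*$ is an absolute constant fixed by the proofs.

This covers GELU, SiLU and tanh with the normalization $\nu(x)=x/\sqrt{\epsilon_0+|x|^2}$. When $m/d$ is fixed, multiplying $x$ by $\sqrt d$ gives the usual fan-in initialization, up to a constant factor that can be put into $\sigma$. There is no upper bound on the width.

**Definition 1.** For $R\ge1$, the *training ball* $\mathcal B_R$ is the set of weights $\theta$ with

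$$\sum_{n<N}\|\theta_n-\theta^0_n\|^2\le R^2\qquad\text{and}\qquad\max_n\|\theta_n-\theta_n^0\|\le hL.$$

Such perturbations can change the activations by order one. They may have full rank, be rough in depth, and depend on $\theta^0$ in any way. Th. 3 shows that training stays in such a ball.

Below, $C$ denotes constants that depend only on $K$ and $R$, and $c$ denotes absolute exponents. All statements assume Assumption 1 and $N\ge N_0(K,R)$. "With high probability" means with probability at least $1-e^{-d}$ over $\theta^0$.

### 3.2 Distance to the ODE

With $w\sim\mathcal N(0,\mathrm{Id}_d)$, define

$$\kappa(x)=\tfrac12\nabla_x\,\mathbb E\,\sigma(w\cdot\nu(x))^2=D\nu(x)^\top\,\mathbb E\big[(\sigma\sigma')(w\cdot\nu(x))\,w\big].$$

Testing against unit vectors shows that $\kappa$ is bounded and Lipschitz, with constants depending only on $K$. For a trajectory $(x_n)$ of (1), set

$$\varepsilon=L^{c_*}\Big(\frac1{\sqrt N}+\frac{\max_n|\kappa(x_n)|}{m}\Big),\qquad \bar\varepsilon=L^{c_*+1}\Big(\frac1{\sqrt N}+\frac1m\Big),$$

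so that $\varepsilon\le\bar\varepsilon\le1/L$.

**Theorem 1 (Approximation error).** *With high probability, for all $\theta\in\mathcal B_R$ and all $|x_0|\le R$, the solutions of (1) and (2) satisfy*

$$\max_{0\le n\le N}|x_n-x(n/N)|\le\varepsilon.$$

**Proposition 1 (Tightness).** *Suppose $m\le Rd$. Fix $|x_0|\le R$ with $|\kappa(x_0)|\ge1/R$. With probability at least $1-e^{-d/C}$, for all $\theta\in\mathcal B_R$,*

$$\max_n|x_n-x(n/N)|\ge L^{-c}\big(N^{-1/2}+m^{-1}\big).$$

Both are proved in Appendix A.6.

**Implication.** The weights need not be smooth in depth for a ResNet to discretize its Neural ODE. The local errors of different layers cancel, apart from their mean, which is proportional to $\kappa/m$. The vector field in (2) depends on $N$, and we do not claim that it has a limit.

The drift $\kappa$ vanishes wherever $|\nu|$ is locally constant. This has a consequence for *unscaled* networks $X_{n+1}=X_n+U_n^*\sigma(W_nX_n/|X_n|)$. On a stretch of $N$ layers where $|X_n|\asymp\sqrt N$, the sequence $X_n/\sqrt N$ solves (1) with $\kappa(x_n)=0$. Our results then apply to that stretch with rate $\tilde O(N^{-1/2})$. At initialization $\mathbb E|X_n|^2$ grows linearly, so this is the natural size between layers $N$ and $2N$.

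### 3.3 Changing the integration scheme

Write $f_n^\theta=f(\cdot,\theta_n)$. A *pseudo-trajectory* for $\theta$ is a sequence with

$$z_{n+1}=z_n+hf^\theta_n(z_n)+r_n,\qquad |r_n|\le Rh^2.$$

For an interval of layers $I=[a,b)$, its propagator is $J_I=(\mathrm{Id}+hDf^\theta_{b-1}(z_{b-1}))\cdots(\mathrm{Id}+hDf^\theta_a(z_a))$. The next estimate is the tool that replaces Grönwall's lemma. It is proved in Appendix A.4.

**Proposition 2 (Stability in both directions).** *With high probability, for all $\theta\in\mathcal B_R$, all pseudo-trajectories with $\min_n|z_n|\le R$, and all $I=[a,b)$,*

$$\|J_I\|+\|J_I^{-1}\|\le C,\qquad |z_b-z_a|+\|J_I-\mathrm{Id}\|\le C\sqrt{(b-a)/N}+1/L .$$

**Definition 2.** Let $\mu_0,\mu_1$ be signed measures on $[0,1]$ with masses $1$ and $0$ and total variations at most $R$. Let $\phi_0,\phi_1$ be functions bounded by $R$. A *scheme* is a sequence $(z_n)$ that admits stages $z_{n,\xi}$ such that

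$$\Big|z_{n+1}-z_n-h\sum_{i=0}^1\int f^\theta_{n+i}(z_{n,\xi})\,\mu_i(d\xi)\Big|\le Rh^3,\qquad\Big|z_{n,\xi}-z_n-h\sum_{i=0}^1\phi_i(\xi)f^\theta_{n+i}(z_n)\Big|\le Rh^2 .$$

Its *Itô coefficient* is $\gamma=\int\phi_0\,d\mu_0+\int\phi_1\,d\mu_1$.

**Proposition 3 (All schemes agree).** *With high probability, for all $\theta\in\mathcal B_R$, all $|x_0|\le R$, and all schemes with $|z_0-x_0|\le Rh$ or $z_N=x_N$,*

$$\max_n|z_n-x_n|\le \frac{C|\gamma|}{m}\max_n|\kappa(x_n)|+hL^c .$$

*If moreover $|\kappa(x_0)|\ge1/R$, then $\max_n|z_n-x_n|\ge|\gamma|/(Cm)-hL^c$.*

The proof is in Appendix A.5. The ODE (2) has $\gamma=1/2$, and the reversal (3) has $\gamma=1$.

## 4 Adjoint method with independent weights

**Error in activations and gradients.** Let $\ell$ be a differentiable function of $x_N$, with gradient $p_N$ at $x_N$. Backpropagation computes

$$p_n=(\mathrm{Id}+hDf_n^\theta(x_n))^\top p_{n+1},\qquad\nabla_{\theta_n}\ell=h\,\partial_\theta f(x_n,\theta_n)^*p_{n+1}.\tag{4}$$

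The memory-free gradient $\tilde\nabla_\theta\ell$ of [1] is obtained by using the $\tilde x_n$ of (3) in place of the $x_n$. It stores a bounded number of activations.

**Theorem 2 (Reconstruction and gradient errors).** *With high probability, for all $\theta\in\mathcal B_R$, all $|x_0|\le R$ and all $\ell$,*

$$\max_n|\tilde x_n-x_n|\le\varepsilon,\qquad\|\tilde\nabla_\theta\ell-\nabla_\theta\ell\|_F\le\varepsilon\,|p_N| .$$

*For the reversal $\tilde x_n=\tilde x_{n+1}-hf^\theta_n\big(\tilde x_{n+1}-hf_n^\theta(\tilde x_{n+1})\big)$, both bounds hold with $\varepsilon$ replaced by $L^{c_*}/\sqrt N$. Each reverse step may also be rounded with an error of at most $N^{-3/2}$.*

The proof is in Appendix A.7. By Prop. 3, the term in $1/m$ cannot be removed from the reconstruction error of (3).

**Memory-free training.** Let $\mathcal L(\theta)=\frac1{2Q}\sum_{i=1}^Q|x_N(x^i)-o^i|^2$, with any number $Q$ of inputs $|x^i|\le1$ and labels $o^i$. Training starts at $\theta^0$. In the next statement, $N_0$ may also depend on $T$, $\mathcal L_0$ and $\lambda$.

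**Theorem 3 (Training).** *Each of the following holds with high probability.*

*(a) If $\mathcal L(\theta^0)\le\mathcal L_0$ and $R^2=1+4T\mathcal L_0$, then the flows $\dot\theta=-\nabla\mathcal L$ and $\dot\theta=-\tilde\nabla\mathcal L$ stay in $\mathcal B_R$ up to time $T$. Theorems 1 and 2 therefore hold along both.*

*(b) Suppose $|o^i|\le R$. Run $T$ steps of SGD and of memory-free SGD, with the same batches and the same step sizes, at most $R$. Both runs stay in a ball $\mathcal B_{R'}$ with $R'=R'(K,R,T)$, and they differ by at most $L^{cT}\bar\varepsilon$ in $\|\cdot\|_F$.*

*(c) Fix inputs such that the matrix $\frac1Q\mathbb E[\sigma(w\cdot\nu(x^i))\sigma(w\cdot\nu(x^{j}))]$ has all its eigenvalues at least $\lambda>0$. There are $\mu,\mathcal L_1>0$, depending only on $K$ and $\lambda$, with the following property. If $\mathcal L(\theta^0)\le\mathcal L_1$, the memory-free flow stays in $\mathcal B_1$ and satisfies $\mathcal L(\theta(t))\le e^{-\mu t}\mathcal L(\theta^0)$ for all $t\ge0$.*

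The proof is in Appendix A.8. For bounded labels, Prop. 2 bounds $\mathcal L(\theta^0)$ by a constant, so (a) involves no smallness condition.

## Conclusion, limitations and future works

Wide ResNets with independent weights follow their interpolating Neural ODE and can be differentiated without storing activations, both at initialization and during training. Width plays the role that smoothness in depth plays in [1].

We did not optimize the constants or the powers of $\log N$, so the results give no numerical guarantee at a given practical depth. The proofs cover smooth two-layer blocks, which leaves ReLU, convolutions and attention open. As in [1], the result for infinite training time requires a small initial loss.

# Appendix

## A Proofs

Section A.1 proves cancellation estimates that hold along all Hölder paths, at the price of logarithms. Section A.2 uses them on short intervals. These logarithms must not be exponentiated, so Sections A.3 and A.4 treat long intervals by comparison with the untrained network. The remaining sections prove the main results.

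**Conventions.** We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le L^cY$ for an absolute $c$ and $N\ge N_0$. Each event in Sections A.1 to A.4 fails with probability at most $N^Ce^{-2d}$. Since $d\ge L^2$, their intersection holds with high probability, and we work on it. We enlarge $R$ a bounded number of times.

From [21] we use the sub-Gaussian Hoeffding inequality, Bernstein's inequality and volume bounds for nets. We also use that a standard Gaussian $m'\times d$ matrix has Euclidean operator norm at most $\sqrt{m'}+\sqrt d+t$, except with probability $2e^{-t^2/2}$. In particular, we may assume that all the events $\mathcal G_n=\{\|U_n\|,\|W_n\|\le4\}$ hold. Then every $f^\theta_n$ with $\theta\in\mathcal B_R$ is bounded and Lipschitz, with constants depending only on $K$.

Write $\theta_n=(U_n^\theta,W_n^\theta)=(U_n+hA_n,W_n+hB_n)$ and $\rho_n=\max(\|A_n\|,\|B_n\|)\le L$. For $I=[a,b)$, set

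$$k=b-a,\qquad\delta=k/N,\qquad\omega(I)=h^2\Big(k\sum_{n\in I}(1+\rho_n^2)\Big)^{1/2}.$$

Then $\delta\le\omega(I)\le C\sqrt\delta$, and $\omega$ is superadditive by Cauchy–Schwarz.

Let $f_n=f_n^{\theta^0}$, and let $\Phi_I$ be the map computed by the untrained layers in $I$. Since $|f_n^\theta-f_n|\le Ch\rho_n$, a pseudo-trajectory satisfies $z_{n+1}=z_n+hf_n(z_n)+\pi_n$ with $|\pi_n|\le Ch^2(1+\rho_n)$. Therefore

$$z_b-\Phi_I(z_a)=\sum_{n\in I}\big[\Phi_{[n+1,b)}(z_{n+1})-\Phi_{[n+1,b)}(z_{n+1}-\pi_n)\big],\qquad\sum_{n\in I}|\pi_n|\le C\omega(I).\tag{5}$$

The *norm of a path* $(z_n)_{n\in I}$ is

$$\|z\|_I=\max_n|z_n|+\max_{n<n'}|z_{n'}-z_n|\sqrt{k/(n'-n)} .$$

### A.1 Sums along Hölder paths

Bisect $I$ repeatedly. Level $l\le\lceil\log_2k\rceil$ has at most $2^l$ intervals, of length at most $2k2^{-l}$, and the last level consists of singletons. Let $z^l_n$ be the value of $z$ at the left end of the level-$l$ interval containing $n$, and let $z^{-1}=0$. Both $z^l$ and $z^{l-1}$ are constant on level-$l$ intervals, and

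$$|z^l_n-z^{l-1}_n|\le2\cdot2^{-l/2}\|z\|_I.\tag{6}$$

**Lemma 1.** *Let $\Psi_n$ be functions on a set $\mathcal D\ni0$, with $\Psi_n(0)=0$. Suppose that for all intervals $I'\subset I$ and all $z,z'\in\mathcal D$,*

$$\Big|\sum_{n\in I'}\big(\Psi_n(z)-\Psi_n(z')\big)\Big|\prec\sqrt{|I'|}\,\big(|z-z'|+N^{-1}\big).\tag{7}$$

*Then every path in $\mathcal D$ with $\|z\|_I\prec1$ satisfies $\sum_{n\in I}\Psi_n(z_n)\prec\sqrt k$.*

*Proof.* Telescope over the $O(L)$ levels. By (6), level $l$ contributes $\prec2^l\sqrt{k2^{-l}}\,(2^{-l/2}+N^{-1})\prec\sqrt k$. ∎

**Lemma 2.** *With high probability, for all $I$, all paths with $\|z\|_I\le1$ and all sets $S_n\subset\{1,\dots,m\}$,*

$$\sum_{n\in I}|1_{S_n}W_nz_n|^2\le CL^3(1+s),\qquad s=\frac1m\sum_{n\in I}|S_n| .$$

*The same holds for $U_n$.*

*Proof.* For an integer $i\le N$, there are at most $(eN)^{im}$ ways to select $im$ rows among those of all the $W_n$. Apply the Gaussian norm bound with $t^2=2im(L+3)$ to every selection. For a constant vector $z$ and any interval $I'$, this gives $\sum_{I'}|1_{S_n}W_nz|^2\le CL(1+s_{I'})|z|^2$, where $s_{I'}=\frac1m\sum_{I'}|S_n|$.

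By (6), the sum for the path $z^l-z^{l-1}$ is at most $CL2^{-l}(2^l+s)\le CL(1+s)$. The triangle inequality over the levels concludes. ∎

**Clipping.** Let $\Lambda=L^2$, and let $\tau$ be the projection of $\mathbb R$ onto $[-\Lambda,\Lambda]$. Suppose $\|z\|_I\le C$ and take $S_n=\{j:|(W_nz_n)_j|>\Lambda\}$. Lemma 2 gives $L^4s\le CL^3(1+s)$, so $s\le1$.

Now take a bounded number of paths of norm at most $C$. Let $S_n$ be the set of coordinates where one of their images under $U_n$ or $W_n$ exceeds $\Lambda$ in absolute value. Applying Lemma 2 again, each of these paths satisfies

$$\sum_{n\in I}\big(|1_{S_n}|^2+|1_{S_n}U_nz_n|^2+|1_{S_n}W_nz_n|^2\big)\prec1.\tag{8}$$

**Lemma 3.** *Fix $\Gamma:\mathbb R^4\to\mathbb R$ with Lipschitz constant $H\prec1$. For $z=(p,v,y,e)\in\mathbb R^{4d}$, let*

$$\psi_n(z)=\frac1m\sum_j\Gamma\big((U_np)_j,(W_nv)_j,(W_ny)_j,(W_ne)_j\big),\qquad\bar\psi(z)=\mathbb E\psi_n(z).$$

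*With high probability, $\sum_{n\in I}(\psi_n-\bar\psi)(z_n)\prec\sqrt k$ for all $I$ and all paths with $\|z\|_I\le L$.*

*Proof.* Take $\Psi_n=\psi_n-\bar\psi$. For fixed $z,z'$, the sum in (7) is $1/m$ times a sum of $m|I'|$ independent centered variables, each of sub-Gaussian norm at most $CH|z-z'|$. It is at most $CH|z-z'|\sqrt{|I'|t/m}$, except with probability $2e^{-t}$.

Taking $t=CmL$ allows a union bound over intervals and over pairs in an $N^{-2}$-net of the ball of radius $L$. On $\mathcal G_n$, $\Psi_n$ is $CH$-Lipschitz, so (7) extends to the whole ball. Apply Lemma 1. ∎

The next lemma identifies the Itô correction.

**Lemma 4.** *For $i,i'\in\{0,1\}$ and $n<N-1$, let*

$$\chi_n^{ii'}(p,x)=\big\langle\tau(U_{n+i}p)\,\sigma'(W_{n+i}\nu(x)),\ W_{n+i}D\nu(x)f_{n+i'}(x)\big\rangle .$$

*With high probability, for all $I\subset[0,N-1)$ and all paths with $\|p\|_I\le1$ and $\|x\|_I\le L$,*

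$$\sum_{n\in I}\Big(\chi_n^{ii'}(p_n,x_n)-\frac{1_{i=i'}}m\langle p_n,\kappa(x_n)\rangle\Big)\prec\sqrt k .$$

*Proof.* We check (7) on $\mathcal D=\{|p|\le1,|x|\le L\}$.

*Mean.* If $i\ne i'$, then $f_{n+i'}(x)$ is centered and independent of the other factors, so the mean is zero. If $i=i'$, expand $\chi$ as a double sum over neurons. Only the $m$ diagonal terms can have nonzero mean. For a Gaussian row $u$, integration by parts gives $\mathbb E[\tau(u\cdot p)u]=p\,\mathbb P(|u\cdot p|\le\Lambda)$. Hence $\mathbb E\chi=\langle p,\kappa(x)\rangle/m+O(N^{-2})$.

*Decomposition.* Fix $z=(p,x)$ and $z'=(p',x')$, and let $P$ be the orthogonal projector onto the span of $p$ and $p'$. Write

$$\chi_n=\langle W_{n+i}^*\alpha,\ M\,U_{n+i'}^*\beta\rangle,\qquad\alpha=\tau(U_{n+i}p)\sigma'(W_{n+i}\nu(x)),\quad M=D\nu(x),\quad\beta=\sigma(W_{n+i'}\nu(x)).$$

Split the explicit factor $U_{n+i'}$ into $U_{n+i'}(\mathrm{Id}-P)+U_{n+i'}P$. This gives $\chi_n(z)-\chi_n(z')=X_n+Y_n$.

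*The terms $X_n$.* Condition on all the $W_n$ and $U_nP$. The $X_n$ are then independent centered Gaussians. If the conditioning matrices have norms at most $4$, the increments of $\alpha$, $M$ and $\beta$ are at most $C\Lambda|z-z'|$. So $X_n$ has standard deviation at most $C\Lambda|z-z'|/\sqrt m$. On $\bigcap_n\mathcal G_n$ we get $|\sum_{I'}X_n|\le C\Lambda|z-z'|\sqrt{|I'|t/m}$, except with probability $2e^{-t}$.

*The terms $Y_n$.* Each $Y_n$ is a sum of at most six products $\langle\alpha,W_{n+i}Me\rangle\langle U_{n+i'}e,\beta\rangle$. Here $e$ runs over an orthonormal basis of the range of $P$, and one of $\alpha,M,\beta$ is replaced by its increment.

Take out the factor $\Lambda|z-z'|$. Each bracket is then an average of $m$ independent variables of bounded sub-exponential norm. They are centered, because they are odd in the row of $U$. Each bracket is also bounded on $\mathcal G_n\cap\mathcal G_{n+1}$. By Bernstein's inequality, its product with the indicator of this event has sub-Gaussian norm at most $C/\sqrt m$.

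Thus $\hat Y_n=Y_n1_{\mathcal G_n\cap\mathcal G_{n+1}}$ has sub-exponential norm at most $C\Lambda|z-z'|/m$. By Cauchy–Schwarz, $|\mathbb E\hat Y_n-\mathbb EY_n|\le N^{-2}$. Bernstein's inequality, applied to even and odd $n$ separately, gives

$$\Big|\sum_{I'}(\hat Y_n-\mathbb E\hat Y_n)\Big|\le C\Lambda|z-z'|\,\frac{\sqrt{|I'|t}+t}{m},$$

except with probability $4e^{-t}$.

Take $t=CmL$. Since $\chi_n$ is $C\Lambda$-Lipschitz on $\mathcal G_n\cap\mathcal G_{n+1}$, the net argument of Lemma 3 gives (7). ∎

### A.2 Short intervals

For given paths $p$ and $v$, let $\Sigma^\theta(z)=\sum_{n\in I}\langle p_n,Df_n^\theta(z_n)v_n\rangle$, and write $\Sigma^0$ for $\Sigma^{\theta^0}$.

**Lemma 5.** *Let $\theta,\theta'\in\mathcal B_R$, and let $p$, $v$, $z-z_a$ and $z'-z_a$ have norms at most $10$. Then:*

*(a) $\sum_{n\in I}\langle p_n,f_n(z_n)\rangle\prec\sqrt k$ and $\Sigma^0(z)\prec\sqrt k$;*

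*(b) $h|\Sigma^\theta(z)-\Sigma^0(z)|\le C\omega(I)+hL^c$;*

*(c) $\Sigma^\theta(z)-\Sigma^{\theta'}(z')\prec\sqrt k\,\big(\|z-z'\|_I+\|\theta-\theta'\|_F\big)+1$.*

*Proof.* The paths $y=\nu(z)$ and $\hat v=D\nu(z)v$ have norms at most $C$, and so do their analogues $y',\hat v'$ for $z'$. Dropping the layer index, put $\mathsf p=Up$, $\mathsf v=W\hat v$ and $\mathsf y=Wy$.

(a) The summands are $\langle\mathsf p,\sigma(\mathsf y)\rangle$ and $\langle\mathsf p\mathsf v,\sigma'(\mathsf y)\rangle$. By (8) and Cauchy–Schwarz, clipping changes the sums by $O_\prec(1)$. Apply Lemma 3 to $\tau(t_1)\sigma(\tau(t_3))$ and to $\tau(t_1)\tau(t_2)\sigma'(t_3)$. Both are odd in $t_1$, so $\bar\psi=0$.

(b) Put $\dot{\mathsf p}=Ap$, $\dot{\mathsf v}=B\hat v$ and $\dot{\mathsf y}=By$. Their norms are at most $C\rho_n$. The summand of $\Sigma^\theta-\Sigma^0$ is

$$\langle\mathsf p\mathsf v,\sigma'(\mathsf y+h\dot{\mathsf y})-\sigma'(\mathsf y)\rangle+h\langle\dot{\mathsf p}\mathsf v+\mathsf p\dot{\mathsf v},\sigma'(\mathsf y+h\dot{\mathsf y})\rangle+O(h^2\rho_n^2).$$

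Let $E_n$ be the sum of the first two terms, with $\mathsf p,\mathsf v$ replaced by $\tau(\mathsf p),\tau(\mathsf v)$. By (8) and $h\sqrt k\le1$,

$$\Sigma^\theta(z)-\Sigma^0(z)=\sum_{n\in I}E_n+O_\prec(1).\tag{9}$$

Moreover $|E_n|\le Ch\rho_n(1+|\tau(\mathsf p)\tau(\mathsf v)|)$. For $\Gamma=\tau(t_1)^2\tau(t_2)^2$ we have $\bar\psi\le C$ along the path, so Lemma 3 gives

$$\sum_{n\in I}|\tau(\mathsf p)\tau(\mathsf v)|^2\le Ck+L^c\sqrt k\le Ck+L^{2c}.$$

Cauchy–Schwarz now gives (b).

(c) Let $\eta$ be the smallest power of two that is at least $\max(h,\|z-z'\|_I)$. It takes $O(L)$ possible values. Since $\nu$ has three bounded derivatives, $e=(y'-y)/\eta$ and $(\hat v'-\hat v)/\eta$ have norms at most $C$. We have

$$\Sigma^0(z')-\Sigma^0(z)=\sum\langle\mathsf p\,W(\hat v'-\hat v),\sigma'(Wy')\rangle+\sum\langle\mathsf p\mathsf v,\sigma'(\mathsf y+\eta We)-\sigma'(\mathsf y)\rangle .$$

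The first sum is $\prec\eta\sqrt k$, as in (a). For the second, clip using (8) and apply Lemma 3 to

$$\Gamma=\tau(t_1)\tau(t_2)\,\frac{\sigma'(t_3+\eta\tau(t_4))-\sigma'(t_3)}\eta ,$$

which is odd in $t_1$ and $C\Lambda^3$-Lipschitz. The second sum is thus $\prec\eta\sqrt k+1$.

It remains to compare the terms $E_n$ in (9). Use Cauchy–Schwarz, the bound $|\tau|\le\Lambda$, and the scalar inequality

$$|\sigma'(s+t)-\sigma'(s)-\sigma'(s'+t')+\sigma'(s')|\le K|t-t'|+K|t||s-s'| .$$

They give $E_n(\theta,z)-E_n(\theta',z')\prec h|z_n-z_n'|+\|\theta_n-\theta_n'\|$. Summing over $n$ proves (c). ∎

**Lemma 6.** *There is $\delta_0=L^{-c_0}$, with $c_0$ absolute, such that the following holds whenever $\delta\le\delta_0$. Let $z,z'$ be pseudo-trajectories on $I$ for $\theta,\theta'\in\mathcal B_R$, started anywhere, with propagators $J,J'$. Then:*

*(a) $|z_b-z_a|+\|J_I-\mathrm{Id}\|\le\sqrt{\delta/\delta_0}$;*

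*(b) if $\|z-z'\|_I\le1$, then $\|J_I-J_I'\|\prec\sqrt\delta\,\big(\|z-z'\|_I+\|\theta-\theta'\|_F\big)+h$;*

*(c) $\|J_I-D\Phi_I(z_a)\|\le C\omega(I)+L^c(\delta^{3/2}+h)$.*

We call such intervals *short*. Every interval is a union of $O_\prec(1)$ short ones.

*Proof.* Let $p$ and $v$ be unit vectors.

(a) We use induction on $k$. By the claim for shorter intervals, the paths $z_n-z_a$ and $v_n=J_{[a,n)}v$ have norms at most $4$. With the constant path $p$,

$$\langle p,z_b-z_a\rangle=\sum_{n\in I}\langle p,hf_n(z_n)+\pi_n\rangle,\qquad\langle p,(J_I-\mathrm{Id})v\rangle=h\Sigma^\theta(z).$$

By Lemma 5(a,b), the left side of (a) is at most $L^c\sqrt\delta$, where $c$ does not depend on $c_0$. Choose $c_0=2c$.

(b) The paths $p_n=J_{[n+1,b)}^\top p$ and $v_n=J'_{[a,n)}v$ have norms at most $4$, by (a). Telescoping the two products gives

$$\langle p,(J_I-J'_I)v\rangle=h\big(\Sigma^\theta(z)-\Sigma^{\theta'}(z')\big).\tag{10}$$

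Apply Lemma 5(c).

(c) Take $\theta'=\theta^0$ and $z'_n=\Phi_{[a,n)}(z_a)$. By (a), $\Phi_{[n,n')}-\mathrm{id}$ is globally $\sqrt{(n'-n)/k}$-Lipschitz for $[n,n')\subset I$. Then (5) gives $z_{n'}-\Phi_{[n,n')}(z_n)\prec(n'-n)/N$. Hence $e=z-z'$ satisfies $e_n\prec\delta$ and

$$e_{n'}-e_n\prec\frac{n'-n}N+\delta\sqrt{\frac{n'-n}k}.$$

So $\|e\|_I\prec\delta$. In (10), insert $\Sigma^0(z)$ and apply Lemma 5(b,c). ∎

### A.3 The untrained network

**Lemma 7.** *Fix $r\ge1$. There is $C_K$, depending only on $K$, such that for $N\ge N_0(K,r)$ the following holds with high probability. For all $I$ and all $|x|,|x'|\le r$ with $|x-x'|\le1$,*

$$|\Phi_I(x)-x|+\|D\Phi_I(x)-\mathrm{Id}\|\le C_K\sqrt{r\delta}+N^{-1/4},$$

$$\|D\Phi_I(x)-D\Phi_I(x')\|\le C_K\sqrt{r\delta}\,|x-x'|^{3/4}+N^{-1/4}.$$

*Proof.* In this proof $C$ depends only on $K$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The main point is to use moments of order proportional to $d$.

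*Step 1: a martingale bound.* Let $\zeta_n\in\mathbb R^m$ be a function of $W_n$ and of the earlier layers. For $d\le q\le200d$,

$$\Big\|\max_{b'\le b}\Big|h\sum_{a\le n<b'}U_n^*\zeta_n\Big|\Big\|_q\le C\,\Big\|\Big(h^2\sum_{n\in I}|\zeta_n|^2\Big)^{1/2}\Big\|_q.\tag{11}$$

Indeed, for a unit vector $e$, the increment $\langle e,U_n^*\zeta_n\rangle$ is conditionally $\mathcal N(0,|\zeta_n|^2/m)$. The sum is therefore a Brownian integral of a step process. Continuous martingales satisfy $\|\sup|M|\|_q\le4\sqrt q\,\|\langle M\rangle^{1/2}\|_q$, by [22] and Doob's inequality, and $\sqrt{q/m}\le C$. Taking the maximum over a $\frac12$-net of vectors $e$ costs a factor $2\cdot5^{d/q}\le10$.

*Step 2: fixed starting points.* Let $q=100d$. Let $x_n,x_n'$ be the untrained trajectories started at layer $a$ from $x,x'$, with $0<\eta=|x-x'|\le3$. Let $v_n,v'_n$ be the images of a fixed unit vector $v$ under their Jacobians.

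The variable $\|W_n\|$ is independent of the past and bounded in $L^{2q}$. So (11), Minkowski's inequality and Grönwall's lemma give

$$\|x_b-x\|_{2q}+\big\|\max_n|v_n-v|\big\|_{2q}\le C\sqrt\delta,\qquad\big\|\max_n|x_n-x'_n|\big\|_{2q}\le C\eta .$$

Write $W_nD\nu(x_n)v_n=|D\nu(x_n)v_n|\,g_n$, where the $g_n\in\mathbb R^m$ are independent with standard Gaussian entries. For $\lambda\ge1$, set $T_n=|g_n1_{|g_n|>\lambda}|$, with the indicator taken entrywise. The increment of $v_n-v_n'$ is $hU_n^*\zeta_n$. Separating the coordinates of $g_n$ that exceed $\lambda$ gives

$$|\zeta_n|\le C\|W_n\|\big(|v_n-v_n'|+\lambda|v_n||x_n-x_n'|\big)+C|v_n|T_n .$$

A standard Gaussian $g$ satisfies $\mathbb E\exp(\frac14g^21_{|g|>\lambda})\le1+Ce^{-\lambda^2/4}$. By Chernoff's bound, $\frac m4\sum_IT_n^2\le Ckme^{-\lambda^2/4}+t$, except with probability $e^{-t}$. Hence $\|\sum_IT_n^2\|_q\le C(ke^{-\lambda^2/4}+1)$.

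Choose $\lambda=(3/\eta)^{1/8}$. Then (11), Hölder's inequality and Grönwall's lemma give $\|v_b-v_b'\|_q\le C(\sqrt\delta\,\eta^{7/8}+h)$. With a $\frac12$-net of vectors $v$, we obtain, in operator norm,

$$\|D\Phi_I(x)-\mathrm{Id}\|_q\le C\sqrt\delta,\qquad\|D\Phi_I(x)-D\Phi_I(x')\|_q\le C(\sqrt\delta\,\eta^{7/8}+h).$$

*Step 3: nets.* Let $\mathcal N_j$ be a $2^{-j}$-net of the ball of radius $r$, of size at most $(3r2^j)^d$, for $0\le j\le j_*=\lceil2\log_2N\rceil$. By Markov's inequality, the following hold for all intervals, except with probability $N^Ce^{-q}$.

- For $x\in\mathcal N_0$, one has $|\Phi_I(x)-x|+\|D\Phi_I(x)-\mathrm{Id}\|\le Cr^{1/100}\sqrt\delta$.
- For $x,x'\in\mathcal N_j\cup\mathcal N_{j-1}$ at distance at most $3\cdot2^{-j}$, one has $\|D\Phi_I(x)-D\Phi_I(x')\|\le C(r2^j)^{1/50}(\sqrt\delta\,2^{-7j/8}+h)$.
- Along every untrained trajectory started at some layer from a point of $\mathcal N_{j_*}$, all propagators have norm at most $N^{1/40}$.

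For the last item, apply Step 2 conditionally on the layers that precede the propagator.

*Step 4: leaving the nets.* Let $x\in\mathcal N_{j_*}$ and $|x'-x|\le N^{-2}$. We claim that

$$\Delta(x'):=\max_b\|D\Phi_{[a,b)}(x')-D\Phi_{[a,b)}(x)\|\le N^{-1/3}.$$

Suppose first that $\Delta\le1$ on the segment $[x,x']$. The two trajectories then stay within $2N^{1/40-2}$ of each other, so their difference has path norm at most $h$. Telescoping over short intervals with Lemma 6(b) gives $\Delta(x')\prec hN^{1/20}$, hence $\Delta(x')\le N^{-1/3}$. Since $\Delta$ is continuous and $\Delta(x)=0$, it can never reach $1$ on the segment. This proves the claim.

Finally, join each point of the ball to its nearest points in the successive nets. Start from level $0$ for the first inequality, and from the largest $j\le j_*$ with $2^{-j}\ge|x-x'|$ for the second. The terms in $\sqrt\delta$ form a geometric series with exponent $\frac78-\frac1{50}>\frac34$. The other terms add up to $O(N^{-1/3})$. This proves the bounds on $D\Phi_I$. The bound on $\Phi_I(x)-x$ follows by integrating from the nearest point of $\mathcal N_0$. ∎

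### A.4 Proof of Prop. 2

*Confinement.* Suppose $|z_n|\le r-1$ for $a\le n\le b$. By (5) and Lemma 7,

$$|z_b-\Phi_I(z_a)|\le C\sqrt r\,\omega(I),\qquad|z_b-z_a|\le C\sqrt r,\tag{12}$$

with $C$ independent of $r$. Fix $r$ such that $R+C\sqrt r\le r-2$. Each step has length at most $1$. Starting from an index where $|z_n|\le R$ and proceeding in both directions, we find that $|z_n|\le r-2$ for all $n$. From now on $r$ is absorbed into $C$.

*Induction on scales.* Let $\mathcal E(I)=\|J_I-D\Phi_I(z_a)\|$. By Lemma 6(c), there are $\delta_1=L^{-c_1}\le\delta_0/L^2$ and a constant $C_1$ such that $\mathcal E(I)\le C_1\omega(I)$ whenever $\delta_1/3\le\delta\le\delta_1$. We show that, for a small constant $\delta_2=\delta_2(K,R)$,

$$\mathcal E(I)\le(C_1+\delta^{1/8})\,\omega(I)\qquad\text{for }\delta_1/3\le\delta\le\delta_2.\tag{13}$$

If $\delta>\delta_1$, split $I$ into halves $I_1=[a,a')$ and $I_2=[a',b)$. Then

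$$J_I=J_{I_2}J_{I_1},\qquad D\Phi_I(z_a)=D\Phi_{I_2}(\Phi_{I_1}(z_a))\,D\Phi_{I_1}(z_a).$$

By (12), $|\Phi_{I_1}(z_a)-z_{a'}|\le C\omega(I)\le1$. We also have $N^{-1/4}\le\delta^{5/4}$. Lemma 7 therefore gives

$$\mathcal E(I)\le\big(1+C\sqrt\delta+\mathcal E(I_2)\big)\big(\mathcal E(I_1)+\mathcal E(I_2)\big)+C\sqrt\delta\,\omega(I)^{3/4}.$$

Use the induction hypothesis, the superadditivity of $\omega$, and $\delta\le\omega(I)\le C\sqrt\delta$. We get

$$\mathcal E(I)\le\big(C_1+(2\delta/3)^{1/8}+C\delta^{1/4}\big)\,\omega(I),$$

which implies (13) if $\delta_2$ is small enough.

*Conclusion.* For $\delta_1/3\le\delta\le\delta_2$, Lemma 7, (12) and (13) give $|z_b-z_a|+\|J_I-\mathrm{Id}\|\le C\sqrt\delta$. For $\delta<\delta_1/3$, Lemma 6(a) gives the bound $1/L$. After decreasing $\delta_2$, all these propagators are within $\frac12$ of the identity. Any interval is a union of at most $C$ such intervals, and the proposition follows. ∎

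### A.5 Proof of Prop. 3

A scheme is a pseudo-trajectory, for a larger $R$, with

$$r_n=h\sum_i\int\big(f^\theta_{n+i}(z_{n,\xi})-f^\theta_{n+i}(z_n)\big)\mu_i(d\xi)+O(h^3).$$

By Prop. 2, applied first to $x$ and then to $z$, both sequences are bounded by $C$.

**Lemma 8.** *If $I$ is short and $\|p\|_I\le1$, then*

$$\sum_{n\in I}\langle p_n,r_n\rangle=\frac\gamma{mN}\sum_{n\in I}\langle p_n,\kappa(z_n)\rangle+O_\prec(h\sqrt\delta).$$

*Proof.* The index $n=N-1$ contributes $O(h^2)$ and can be ignored. Fix $n,i,\xi$ and drop the layer index $n+i$. Let $y=\nu(z_n)$, $y'=\nu(z_{n,\xi})$ and $g=\sum_{i'}\phi_{i'}(\xi)f_{n+i'}(z_n)$. Then $y'-y=hD\nu(z_n)g+O_\prec(h^2)$.

By the mean value theorem, $\sigma(W^\theta y')-\sigma(W^\theta y)=\mathsf s\,W^\theta(y'-y)$. The vector $\mathsf s$ has entries bounded by $K$ and satisfies $|\mathsf s-\sigma'(Wy)|\prec h$. Consequently,

$$\begin{aligned}h^{-1}\langle p_n,f^\theta(z_{n,\xi})-f^\theta(z_n)\rangle&=\langle \mathsf s\,Up_n,\ WD\nu(z_n)g\rangle+O_\prec(h)\\&=\sum_{i'}\phi_{i'}(\xi)\chi_n^{ii'}(p_n,z_n)+O_\prec\big(h+|Up_n-\tau(Up_n)|\big).\end{aligned}$$

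In the second line we first clipped $Up_n$ and then replaced $\mathsf s$ by $\sigma'(Wy)$.

By (8) and Cauchy–Schwarz, the errors sum to $O_\prec(\sqrt k)$. Integrate against $\mu_i$ and apply Lemma 4, which is allowed because $\|z\|_I\le C$ by Lemma 6(a). Multiplying by $h^2$ concludes, since $h^2\sqrt k=h\sqrt\delta$. ∎

*Upper bound.* Keep the $r_n$ fixed. For $\lambda\in[0,1]$, let

$$z^\lambda_{n+1}=z^\lambda_n+hf^\theta_n(z^\lambda_n)+\lambda r_n .$$

Impose $z_0^\lambda=x_0+\lambda(z_0-x_0)$ if $|z_0-x_0|\le Rh$, and $z_N^\lambda=x_N$ otherwise. Each layer is a diffeomorphism because $h\|Df_n^\theta\|\le\frac12$. So $z^\lambda$ is well defined, and it joins $x$ to $z$.

Prop. 2 applies to $z^\lambda$. Denote its propagators by $J^\lambda$. The derivative $w=\partial_\lambda z^\lambda$ satisfies $w_b=J^\lambda_Iw_a+\sum_{n\in I}J^\lambda_{[n+1,b)}r_n$. For a unit vector $p$, the path $(J^\lambda_{[n+1,b)})^\top p$ has norm at most $C$ on each short interval. Cutting $I$ into short intervals and using Lemma 8 gives

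$$w_b=J_I^\lambda w_a+\frac\gamma{mN}\sum_{n\in I}J^\lambda_{[n+1,b)}\kappa(z_n)+O_\prec(h\sqrt\delta).\tag{14}$$

Set $\eta=|\gamma|\max_n|\kappa(z_n)|/m+hL^c$. Either $|w_0|\le Rh$ or $w_N=0$. Since the propagators and their inverses are bounded, (14) gives $\max_n|w_n|\le C\eta$. On short intervals, (14) and Lemma 6(a) then give $|w_b-w_a|\le C\eta\sqrt{\delta/\delta_0}$. Integrating in $\lambda$,

$$\max_n|z_n-x_n|\le C\eta,\qquad\|z-x\|_I\le C\eta\quad\text{for all short }I.\tag{15}$$

Since $\kappa$ is Lipschitz and $C/m\le\frac12$, we may replace $\kappa(z_n)$ by $\kappa(x_n)$ in the definition of $\eta$. This proves the upper bound.

*Lower bound.* Now use the interpolation $z_0^\lambda=x_0+\lambda(z_0-x_0)$ in both cases. Take $I=[0,k)$ and test (14) against $p=\kappa(x_0)/|\kappa(x_0)|$. By Prop. 2 and (15),

$$\langle p,J^\lambda_{[n+1,k)}\kappa(z_n)\rangle\ge|\kappa(x_0)|-C\sqrt\delta-C/L\ge\frac1{2R}$$

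when $\delta$ is a small enough constant. Integrating in $\lambda$ gives $|z_k-x_k|+C|z_0-x_0|\ge|\gamma|\delta/(2Rm)-hL^c$. ∎

### A.6 Proofs of Th. 1 and Prop. 1

Let $z_{n,\xi}=x((n+\xi)/N)$ and $z_n=x(n/N)-\frac h2f_n^\theta(x(n/N))$. Integrating (2) shows that $(z_n)$ is a scheme, with

$$\mu_0=(1-\xi)\,d\xi+\tfrac12\mathrm{Dirac}_0,\qquad\mu_1=\xi\,d\xi-\tfrac12\mathrm{Dirac}_1,\qquad\phi_0=\tfrac12+\xi-\tfrac{\xi^2}2,\qquad\phi_1=\tfrac{\xi^2}2 .$$

Its Itô coefficient is $\gamma=\frac58-\frac18=\frac12$. Since $|z_n-x(n/N)|\le Ch$, Prop. 3 proves Th. 1.

For Prop. 1, the lower bound of Prop. 3 shows that the distance is at least $1/(Cm)-hL^c$. It remains to show that it is also at least $h/C$. We have

$$x(1/N)-x_1=\tfrac h2\big(f_1(x_0)-f_0(x_0)\big)+O_\prec(h^2).$$

Given $W_0$ and $W_1$, the vector $f_1(x_0)-f_0(x_0)$ is an isotropic centered Gaussian, with variance at least $|\sigma(W_0\nu(x_0))|^2/m$ per coordinate. By Cauchy–Schwarz, $\mathbb E\sigma(w\cdot\nu(x_0))^2\ge|\kappa(x_0)|^2/K^4$. Since $m\le Rd$, Bernstein's inequality gives $|f_1(x_0)-f_0(x_0)|\ge1/C$, except with probability $e^{-d/C}$. The larger of the two lower bounds is at least $L^{-c}(h+1/m)$, for a larger $c$. ∎

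### A.7 Proof of Th. 2

Consider a pseudo-trajectory $z$ as in Prop. 2 and a vector $p$. Put $y_n=\nu(z_n)$, $p_n=J_{[n,N)}^\top p$ and

$$G_n(\theta,z,p)=h\Big(\sigma(W_n^\theta y_n)\,p_{n+1}^\top,\ \big[\sigma'(W_n^\theta y_n)\,U_n^\theta p_{n+1}\big]\,y_n^\top\Big).$$

By (4), $\nabla_\theta\ell=G(\theta,x,p_N)$ and $\tilde\nabla_\theta\ell=G(\theta,\tilde x,p_N)$. By Prop. 2,

$$\|G_n\|_F\le Ch|p|.\tag{16}$$

**Lemma 9.** *Let $|p|,|p'|\le C$. Suppose that $\eta\le1$ bounds $|p-p'|$, $\|\theta-\theta'\|_F$, and $\|z-z'\|_I$ for all short $I$. Then $\|G(\theta,z,p)-G(\theta',z',p')\|_F\prec\eta+h$.*

*Proof.* Telescoping over short intervals, with Lemma 6(b) and Prop. 2, gives $p_n-p_n'\prec\eta+h$. Changing one factor of $G_n$ at a time costs $O_\prec(h(\eta+h))$, except possibly for the factor $\sigma'$. For that factor, clipping gives

$$\big|\big(\sigma'(W_n^\theta y_n)-\sigma'(W_n^{\theta'}y_n')\big)U_n^\theta p_{n+1}\big|\le C\Lambda\eta+C|U_np_{n+1}-\tau(U_np_{n+1})|+ChL .$$

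By (8) on each short interval, the squares of the middle term sum to $O_\prec(1)$. Hence $\sum_n\|G_n-G_n'\|_F^2\prec(\eta+h)^2$. ∎

Both reversals are schemes with $z_N=x_N$, a Dirac mass $\mu_0$, and $\mu_1=\phi_1=0$.

- For (3), the stage is $\tilde x_{n+1}=\tilde x_n+hf_n^\theta(\tilde x_n)+O(h^2)$, so $\gamma=1$.
- For the second reversal, the stage is $\tilde x_{n+1}-hf_n^\theta(\tilde x_{n+1})=\tilde x_n+O(h^2)$, so $\gamma=0$.

Definition 2 allows rounding errors of size $h^3$. The theorem follows from (15), Lemma 9 and linearity in $p_N$, once $c_*$ is large enough. ∎

### A.8 Proof of Th. 3

On $\mathcal B_R$, Th. 2 gives $\|\tilde\nabla\mathcal L-\nabla\mathcal L\|_F^2\le2\bar\varepsilon^2\mathcal L$. By polarization and (16), both flows satisfy, while they remain in $\mathcal B_R$,

$$\dot{\mathcal L}\le-\tfrac12\|\nabla\mathcal L\|_F^2-\tfrac12\|\dot\theta\|_F^2+\bar\varepsilon^2\mathcal L,\qquad\|\dot\theta_n\|_F\le Ch\sqrt{\mathcal L}.\tag{17}$$

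(a) For large $N$ we have $\bar\varepsilon^2T\le\frac12$. Up to time $T$ or the exit time, (17) gives $\mathcal L\le2\mathcal L_0$ and $\int\|\dot\theta\|_F^2\le4\mathcal L_0$. Hence

$$\|\theta-\theta^0\|_F^2\le4T\mathcal L_0<R^2,\qquad\|\theta_n-\theta_n^0\|\le CTh\sqrt{\mathcal L_0}<hL .$$

The flow therefore does not exit before time $T$.

(b) By (16), a step taken from a point of a training ball moves each layer by at most $h$ times a constant, which depends on $K$, $R$ and the radius of that ball. By induction on the steps, both runs stay in some $\mathcal B_{R'}$.

Let $\theta,\theta'\in\mathcal B_{R'}$, with trajectories $x,x'$ from the same input. Interpolate linearly between the weights, which stays in the ball. By Prop. 2 and Cauchy–Schwarz, the derivative $w$ of the trajectory satisfies $|w_b-J_Iw_a|\le C\sqrt\delta\,\|\theta-\theta'\|_F$. As in (15), $|x_N-x_N'|$ and $\|x-x'\|_I$ for short $I$ are at most $C\|\theta-\theta'\|_F$. Lemma 9 gives

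$$\|\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta')\|_F\prec\|\theta-\theta'\|_F+h$$

for every batch. When $C\|\theta-\theta'\|_F>1$, this follows instead from (16).

The distance $\Delta_t$ between the two runs thus satisfies $\Delta_0=0$ and $\Delta_{t+1}\prec\Delta_t+\bar\varepsilon$. This proves (b).

(c) We first prove a Polyak–Łojasiewicz inequality on $\mathcal B_1$. Let $p_n^i$ be the adjoint vectors of sample $i$, and let $\bar p^2=\frac1Q\sum_i|p_0^i|^2$. By Prop. 2, $\bar p^2\ge\mathcal L/C$.

For $n<k=\delta N$, Prop. 2 also shows that the $U$-component of $h^{-1}\nabla_{\theta_n}\mathcal L$ is within $C(\sqrt\delta+1/L)\bar p$ of

$$H_n=\frac1Q\sum_i\sigma(W_n\nu(x^i))\,(p_0^i)^\top .$$

The matrix in the statement has bounded trace, so $Q\le C/\lambda$. By Bernstein's inequality, its empirical version over the $km$ neurons of the first $k$ layers has eigenvalues at least $\lambda/2$, except with probability $2Q^2e^{-\lambda^2km/C}$. On that event, $\frac1k\sum_{n<k}\|H_n\|_F^2\ge\lambda\bar p^2/2$. Therefore

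$$\|\nabla\mathcal L\|_F\ge\sqrt\delta\,\big(\sqrt{\lambda/2}-C\sqrt\delta-C/L\big)\,\bar p .$$

Taking for $\delta$ a small constant gives $\|\nabla\mathcal L\|_F^2\ge4\mu\mathcal L$, with $\mu=\mu(K,\lambda)>0$.

For large $N$ we have $\bar\varepsilon^2\le\mu$. While the flow is in $\mathcal B_1$, (17) then gives $\dot{\mathcal L}\le-\mu\mathcal L$ and $\|\theta_n-\theta_n^0\|\le Ch\sqrt{\mathcal L_1}/\mu$. The last quantity is at most $h/2$ if $\mathcal L_1$ is small enough, so the flow never leaves $\mathcal B_1$. ∎
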